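# On Sampling with Negative Weights in the Two-Variable Fragment of First-Order Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifted counting algorithms for two-variable logic freely use negative weights on auxiliary predicates, but the known lifted samplers require nonnegative weights. We study the sampling problem obtained by summing out auxiliary predicates with negative or complex weights and squaring the result. We prove that this problem is domain-liftable on a quantum computer for the whole two-variable fragment with counting, $\mathbf C^2$, even with cardinality constraints, a linear order and unary evidence. The algorithm is a quantum form of domain recursion. We then show that it has no classical counterpart. For a fixed universal sentence with one auxiliary unary predicate, every weight other than a nonnegative real rules out a classical lifted sampler, unless the polynomial hierarchy collapses. Unconditionally, at weight $-1$, a classical domain recursion must carry $\Omega(n^2)$ bits between rounds, whereas ours carries $O(n)$ qubits.

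## 1 Introduction

Fix a first-order sentence $\Gamma$, and give each predicate one weight for its true atoms and one for its false atoms. The *weighted first-order model sampling problem* (WFOMS) asks for a model of $\Gamma$ over $[n]=\{1,\dots,n\}$, drawn with probability proportional to the product of the weights of its literals. Wang, Pu, Wang and Kuželka [1] solved it in time polynomial in $n$ for every sentence of $\mathbf{FO}^2$. Their method is *domain recursion*: the atoms are generated one element at a time, and only a bounded amount of information per element is remembered.

The weights in WFOMS must be nonnegative. Weighted first-order model counting (WFOMC) has no such restriction, and benefits from that freedom. For example, Skolemization [5] replaces an existential quantifier by an auxiliary predicate of weight $-1$. The authors of [1] observe that such weights leave the sampling problem undefined, and they list negative weights as a direction for future work.

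Skolemization itself suggests how to pose the problem. Its auxiliary predicates are never observed: they are summed out, and only the resulting totals have a meaning. We therefore divide the vocabulary into *visible* and *hidden* predicates, and let $W(\mathcal A)$ be the total weight of the models whose visible part is $\mathcal A$. Sampling $\mathcal A$ with probability proportional to $|W(\mathcal A)|^2$ makes sense for arbitrary complex weights. This construction is used in Born machines and squared probabilistic circuits [9, 10]. For $\mathbf C^2$, the normalizing constant is still computable in polynomial time.

This leads to our question. *Is two-variable logic still liftable under sampling when the hidden predicates are allowed to cancel?*

### 1.1 Our Contribution

The answer depends on the machine.

On a quantum computer it is yes. For every $\mathbf C^2$ sentence and all weights in $\mathbb Q(\mathrm i)$, we construct polynomial-size circuits that prepare the normalized state $\sum_{\mathcal A}W(\mathcal A)|\mathcal A\rangle$ (Theorem 1). The running time does not depend on how much cancellation occurs. Cardinality constraints, a linear order and unary evidence can be added (Theorem 2). For instance, for every fixed $k$, we can sample $\pm1$ matrices with probability proportional to the $2k$-th power of the permanent.

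The idea is to keep the cell types of the domain recursion in superposition. The weight of completing a partial model then becomes a matrix of exponential size. This matrix is invariant under permutations of the elements, so it has a polynomial-size description, and its square root turns each round into an isometry.

On a classical computer the answer is no, already for a sentence $\forall x\forall y:\psi(x,y)$ with one hidden unary predicate of weight $\lambda$. Unless the polynomial hierarchy collapses, this sentence has a classical lifted sampler exactly when $\lambda$ is a nonnegative real (Theorem 3). For $\lambda=-1$ we also prove an unconditional quadratic lower bound on the memory of any classical domain recursion (Theorem 4). It follows that the negative weight cannot be removed by adding further predicates with nonnegative weights (Corollary 2).

### 1.2 Related Work

Lifted sampling was established for universal two-variable sentences in [3], for $\mathbf{FO}^2$ in [1], and for $\mathbf C^2$ in [2]. The recent sampler of Zou et al. [4] handles $\mathbf C^2$ with $O(n^2)$ arithmetic operations per sample after preprocessing. All of these require nonnegative weights. Our cell types are modeled on those of [1, 2, 4], and inserting the elements in increasing order follows Tóth and Kuželka [8]. Negative and complex weights are used for counting in [5, 6, 7].

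Our normalization of the rounds comes from the sequential preparation of matrix product states by Schön et al. [11]. Applied directly, that method takes time polynomial in the dimension of the memory, which is exponential here. No efficient method is expected for general tensor networks [12]. The closest sampling result that we know is that of Fefferman and Umans [13]. They sample according to the square of a polynomial whose monomials have unit coefficients and can be indexed efficiently. This includes the permanent, but their theorem does not cover its higher powers or general marginal weights.

Circuits for permutation-invariant operators are available through the Schur transform [14], or through expansions into tensor powers, as in Castro-Silva, Gur and Strelchuk [15]. Classical computation with such operators is studied in [16]. Section 3.3.2 combines an expansion into tensor powers with linear combinations of unitaries [17] and oblivious amplitude amplification [18]. These tools are not new, but we prove the exact form that we need.

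Our time lower bound follows the argument of [19, 20], using an inapproximability theorem of Bezáková, Galanis, Goldberg and Štefankovič [21]. Our memory lower bound embeds de Wolf's unique disjointness matrix [22] and uses the estimate of Kaibel and Weltge [23]. The same matrix is used for squared circuits in [10].

## 2 Preliminaries

### 2.1 Model Sampling with Complex Weights

Vocabularies consist of unary and binary predicates, and equality is allowed. The logic $\mathbf C^2$ has two variables and the quantifiers $\exists_{\ge t}$, from which the other counting and ordinary quantifiers are definable.

Let $w,\bar w$ map the predicates of $\Gamma$ to $\mathbb Q(\mathrm i)$. The weight $\mathrm{wt}(L)$ of a set of literals has a factor $w(P)$ for each positive $P$-literal and a factor $\bar w(P)$ for each negative one. Unspecified weights are $1$. Fix a set $\mathcal V$ of visible predicates. For a $\mathcal V$-structure $\mathcal A$ over $[n]$, its *marginal weight* is

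$$W(\mathcal A)=\sum_{\mu\models\Gamma,\ \langle\mu\rangle_{\mathcal V}=\mathcal A}\mathrm{wt}(\mu),$$

where $\langle\mu\rangle_{\mathcal V}$ is the reduct of $\mu$ to $\mathcal V$. Put $\mathcal N=\sum_{\mathcal A}|W(\mathcal A)|^2$.

**Definition 1 (Born sampling).** Given $n$ with $\mathcal N>0$, the *Born sampling problem* is to output $\mathcal A$ with probability $|W(\mathcal A)|^2/\mathcal N$. Its *model state* is $\mathcal N^{-1/2}\sum_{\mathcal A}W(\mathcal A)|\mathcal A\rangle$, with one qubit per visible ground atom.

Measuring the model state solves the problem. If all predicates are visible, the problem is WFOMS with weights $|w|^2,|\bar w|^2$.

**Remark 1 (Doubling).** Let $\Gamma'$ be a copy of $\Gamma$ with fresh hidden predicates carrying the conjugate weights. Give the visible predicates the weights $|w|^2,|\bar w|^2$. The marginal weight of $\mathcal A$ under $\Gamma\land\Gamma'$ is then $|W(\mathcal A)|^2$. Thus Born sampling is also a case of sampling in proportion to a marginal weight that is nonnegative despite the signs. If the hidden weights are nonnegative reals, it reduces to ordinary WFOMS.

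The sentence and the weights are fixed throughout.

**Definition 2 (Lifted sampler).** A sampler is *lifted* if, given $n$ and $\varepsilon$, it runs in worst-case time $\mathrm{poly}(n,\log(1/\varepsilon))$ and has total variation error at most $\varepsilon$. A classical sampler uses fair coins. A quantum sampler uses a fixed universal gate set closed under inverses.

The exact samplers of [1, 2, 3] give lifted samplers in this sense, since each of their random choices can be simulated with exponentially small error.

A family of circuits is *explicit* if it has $\mathrm{poly}(n)$ gates, each acting on $O(1)$ qubits, and a deterministic algorithm lists the gates, with entries correct to $b$ bits, in time $\mathrm{poly}(n,b)$. By the Solovay–Kitaev theorem [26], explicit circuits that prepare the model state exactly give a lifted quantum sampler.

### 2.2 Types and Tables

A *1-type* $\tau$ assigns truth values to all atoms $P(x)$ and $R(x,x)$. A *2-table* $\pi$ assigns truth values to all atoms $R(x,y)$ and $R(y,x)$. A structure over $[n]$ is the same as a 1-type for each element together with a 2-table for each pair $i<m$, where $x=i$ and $y=m$.

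Given a quantifier-free $\psi$, a 1-type is *valid* if it makes $\psi(x,x)$ true. A 2-table $\pi$ is *coherent* with $(\tau,\tau')$ if $\tau(x)\land\tau'(y)\land\pi(x,y)\land x\ne y$ makes $\psi(x,y)\land\psi(y,x)$ true.

### 2.3 Symmetric Operators

Let $\Sigma,\Sigma'$ be alphabets of constant size, let $J,J'$ be *side sets* of size $\mathrm{poly}(n)$, and let $r\le n$. An operator

$$K:\mathbb C^{J}\otimes(\mathbb C^{\Sigma})^{\otimes r}\to\mathbb C^{J'}\otimes(\mathbb C^{\Sigma'})^{\otimes r}$$

is *$r$-symmetric* if $\langle j',a'|K|j,a\rangle$ is unchanged when the same permutation is applied to the strings $a$ and $a'$. Such an entry depends only on $j$, $j'$ and the *configuration* of $(a',a)$, which records how often each pair of letters occurs in a common position. The list of these polynomially many values is the *profile* of $K$.

The following operations preserve symmetry and take polynomial time on profiles:

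- sums, adjoints and products;
- tensoring with an identity that enlarges the alphabet or the side set;
- moving the last position into the side set, which lowers $r$ by one.

For a product, fix the two outer strings and group the intermediate strings by how often each triple of letters occurs. There are polynomially many groups, and the size of each is a product of multinomial coefficients.

We write $\|\cdot\|$ for the operator norm. The spaces above have dimension $2^{O(n)}$, so $\|K\|$ is within a factor $2^{O(n)}$ of the largest modulus of an entry.

## 3 Quantum Sampling Algorithm for $\mathbf C^2$

We work with sentences in the normal form

$$\forall x\forall y:\psi(x,y)\ \land\ \bigwedge_{k\in[q]}\forall x:\big(Z_k(x)\Leftrightarrow\exists_{\ge t_k}y:R_k(x,y)\big),\tag{1}$$

where $\psi$ is quantifier-free.

**Lemma 1.** Every $\mathbf C^2$ sentence can be brought into the form (1) by adding hidden predicates, without changing any marginal weight.

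The proof is the usual renaming of subformulas and is given in Appendix A.1.

### 3.1 An Intuitive Example

Consider the sentence

$$\Gamma_I=\forall x\forall y:\ \neg E(x,x)\land\big(E(x,y)\Rightarrow E(y,x)\big)\land\neg\big(E(x,y)\land H(x)\land H(y)\big),$$

where $E$ is visible, $H$ is hidden and $w(H)=\lambda$. The marginal weight of a graph $G$ is its independence polynomial

$$I(G,\lambda)=\sum_{S\text{ independent in }G}\lambda^{|S|}.$$

Take $\lambda=-1$ and insert the vertices one at a time. Before vertex $m$ arrives, its possible edges depend only on the string $h\in\{0,1\}^{m-1}$ that describes $H$ so far. We cannot sample $h$, because different strings have to cancel. Instead we keep it in superposition, and apply

$$T_m|h\rangle=\sum_{a\in\{0,1\}}(-1)^a\,|ha\rangle\otimes\sum_{\substack{e\in\{0,1\}^{m-1}\\ a h_ie_i=0\text{ for all }i}}|e\rangle ,$$

where $e$ lists the new edges. After $n$ rounds we apply $\sum_h\langle h|$. This yields $\sum_G I(G,-1)|G\rangle$, but the maps used are not isometries, so they cannot be run as they stand.

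A classical sampler corrects each choice by the total weight of its completions. Here the completions of $h\in\{0,1\}^m$ form a vector, and what matters is the inner product $B_m(h,h')$ of two such vectors. We have $B_n(h,h')=1$ and

$$B_{m-1}(h,h')=\sum_{a,a'\in\{0,1\}}(-1)^{a+a'}\,2^{|\{i:\ ah_i=a'h_i'=0\}|}\,B_m(ha,h'a').$$

By induction, $B_m(h,h')$ depends only on how many positions of $(h,h')$ read $00$, $01$, $10$ and $11$. So $B_m$ has a polynomial-size profile, and so does its square root. We will see that this square root is exactly the correction that $T_m$ needs.

### 3.2 A More General Sampling Problem

Let $S,X,Y$ be alphabets of constant size and let $J$ be a side set. For $1\le m\le n$, define the memory and output spaces

$$\mathcal M_m=\mathbb C^J\otimes(\mathbb C^S)^{\otimes m},\qquad \mathcal O_m=\mathbb C^X\otimes(\mathbb C^Y)^{\otimes(m-1)},$$

and put $\mathcal M_0=\mathcal M_{n+1}=\mathcal O_{n+1}=\mathbb C$.

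**Definition 3 (Symmetric process).** A *symmetric process* is a sequence of operators

$$T_m:\mathcal M_{m-1}\to\mathcal M_m\otimes\mathcal O_m\qquad(1\le m\le n+1),$$

where $T_m$ is $(m-1)$-symmetric and has a profile over $\mathbb Q(\mathrm i)$ computable in time $\mathrm{poly}(n)$. Its *result* is $\Psi=T_{n+1}\cdots T_1(1)$, where each operator acts as the identity on earlier outputs.

For $m\le n$, position $i<m$ of the codomain consists of the $i$-th factor $\mathbb C^S$ and the $i$-th factor $\mathbb C^Y$. The remaining factors form the side. The codomain of $T_{n+1}$ is regarded as having a one-letter alphabet.

**Lemma 2.** For every sentence of the form (1), there is a symmetric process with result $\sum_{\mathcal A}W(\mathcal A)|\mathcal A\rangle$.

*Proof.* Let $J$ be a singleton. Let $X$ and $Y$ be the sets of 1-types and 2-tables over $\mathcal V$. Let $S$ be the set of *cell types* $(\tau,\mathbf c)$, where $\tau$ is a 1-type over the full vocabulary and $\mathbf c\in\prod_k\{0,\dots,t_k\}$. The counter $c_k$ is *capped*: increasing it at the value $t_k$ has no effect.

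For $m\le n$ and cell types $s_i=(\tau_i,\mathbf c_i)$, define

$$T_m|s_1\dots s_{m-1}\rangle=\sum_{\tau,\pi_1,\dots,\pi_{m-1}}\mathrm{wt}(\tau)\prod_{i<m}\mathrm{wt}(\pi_i)\ |s_1'\dots s_m'\rangle\otimes\big|\langle\tau\rangle_{\mathcal V},\langle\pi_1\rangle_{\mathcal V},\dots,\langle\pi_{m-1}\rangle_{\mathcal V}\big\rangle .$$

The sum ranges over valid $\tau$ and over $\pi_i$ coherent with $(\tau_i,\tau)$. For $i<m$, the cell type $s_i'$ is obtained from $s_i$ by increasing counter $k$ whenever $R_k(x,y)\in\pi_i$. The new cell type is $s_m'=(\tau,\mathbf c)$, with

$$c_k=\min\big(t_k,\ [R_k(x,x)\in\tau]+|\{i:R_k(y,x)\in\pi_i\}|\big).$$

Finally, $T_{n+1}$ maps a string of cell types to $1$ if each of its letters $(\tau,\mathbf c)$ satisfies $Z_k(x)\in\tau\Leftrightarrow c_k=t_k$ for all $k$, and to $0$ otherwise.

Expand $T_n\cdots T_1(1)$. Its terms correspond bijectively to the structures $\mu$ satisfying $\forall x\forall y:\psi$. The term of $\mu$ has coefficient $\mathrm{wt}(\mu)$ and output $\langle\mu\rangle_{\mathcal V}$. By induction, after round $m$, counter $k$ of element $i$ equals $\min(t_k,|\{l\le m:\mu\models R_k(i,l)\}|)$. Hence $T_{n+1}$ keeps exactly the models of (1).

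Permuting $s_1,\dots,s_{m-1}$ permutes the $\pi_i$ and the $s_i'$ with $i<m$ in the same way, and does not affect $s_m'$. So $T_m$ is $(m-1)$-symmetric, and clearly $T_{n+1}$ is $n$-symmetric.

To compute an entry of $T_m$, note that it specifies $\tau$, all $s_i$ and $s_i'$, and the visible parts of the $\pi_i$. Process $i=1,\dots,m-1$ in turn. For each value of the new element's counters, maintain the total weight of the choices $\pi_1,\dots,\pi_i$ consistent with these data. This takes polynomial time, and one entry per configuration and pair of side values suffices. ∎

### 3.3 The Sampling Algorithm

We now prepare $\Psi/\|\Psi\|$ for an arbitrary symmetric process with $\Psi\ne0$. Multiplying an operator $T_m$ by a positive integer does not change this state. We may therefore assume that all entries are Gaussian integers of polynomial bit length.

#### 3.3.1 Normalizing the Rounds

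Define the *completion operators* $B_m$ on $\mathcal M_m$ by

$$B_{n+1}=1,\qquad B_{m-1}=T_m^\dagger(B_m\otimes I)T_m.\tag{2}$$

**Lemma 3.** For $0\le m\le n$, the operator $B_m$ is positive semidefinite and $m$-symmetric, and its profile is computable exactly in polynomial time. Moreover, $B_0=\|\Psi\|^2$.

*Proof.* By downward induction, $B_m=L_m^\dagger L_m$ with $L_m=T_{n+1}\cdots T_{m+1}$. This gives positivity and the value of $B_0$.

The operator $B_n=T_{n+1}^\dagger T_{n+1}$ is $n$-symmetric. If $B_m$ is $m$-symmetric, then $B_m\otimes I$ is $(m-1)$-symmetric once the last cell is moved into the side. By (2), $B_{m-1}$ is $(m-1)$-symmetric, and its profile is obtained by the operations of Section 2.3.

All entries are Gaussian integers of modulus at most $\|B_m\|\le\prod_{l>m}\|T_l\|^2\le2^{\mathrm{poly}(n)}$. So the bit lengths stay polynomial throughout the recursion. ∎

Let $Q_m=B_m^{1/2}$, let $Q_m^+$ be its pseudoinverse, and let $\Pi_m$ be the orthogonal projection onto its range. Define

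$$V_m=(Q_m\otimes I)\,T_m\,Q_{m-1}^+\qquad(1\le m\le n+1).\tag{3}$$

**Lemma 4.** The operators $V_m$ have the following properties.

1. $V_m^\dagger V_m=\Pi_{m-1}$, so $V_m$ is a partial isometry.
2. The vector $\phi_m=V_m\cdots V_1(1)$ is a unit vector fixed by $\Pi_m\otimes I$, and $\phi_{n+1}=\Psi/\|\Psi\|$.
3. $V_m$ is $(m-1)$-symmetric, and its profile is computable to $b$ bits in time $\mathrm{poly}(n,b)$.

*Proof.* By (2), $V_m^\dagger V_m=Q_{m-1}^+B_{m-1}Q_{m-1}^+=\Pi_{m-1}$.

If $v\in\ker B_{m-1}$, then $\|(Q_m\otimes I)T_mv\|^2=\langle v,B_{m-1}v\rangle=0$. Therefore

$$V_mQ_{m-1}=(Q_m\otimes I)T_m\Pi_{m-1}=(Q_m\otimes I)T_m .$$

Since $Q_0=\|\Psi\|$, induction gives

$$\phi_m=\|\Psi\|^{-1}(Q_m\otimes I)\,T_m\cdots T_1(1).$$

This vector is fixed by $\Pi_m\otimes I$, so the next round preserves its norm. Since $Q_{n+1}=1$, the second claim follows.

Both $Q_m$ and $Q_m^+$ are polynomials in $B_m$, and are therefore symmetric. By Appendix A.2, they have norm at most $2^{\mathrm{poly}(n)}$, and their profiles are computable to $b$ bits in time $\mathrm{poly}(n,b)$. Evaluating (3) with $\mathrm{poly}(n)$ additional bits proves the third claim. ∎

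Cancellation may make some nonzero eigenvalues of $B_m$ exponentially smaller than others. This affects only the precision of a classical computation. The operators that we actually run have singular values $0$ and $1$.

#### 3.3.2 Implementing a Round

Encode all letters and side values by bit strings, padding with zeros, and extend $V_m$ by zero on unused strings. It becomes an $r$-symmetric partial isometry on a single space $\mathbb C^J\otimes(\mathbb C^d)^{\otimes r}$. Here $r=m-1$, the constant $d$ is a power of two, and $J$ now denotes the padded side set. The number of configurations is $D=\binom{r+d^2-1}{r}$.

**Lemma 5.** One can compute in polynomial time a set $\mathcal G$ of $d\times d$ matrices over $\mathbb Q(\mathrm i)$, each of norm at most $1$, with the following property. Let $\mathcal L$ be the list of all operators

$$\omega\,|j'\rangle\langle j|\otimes g^{\otimes r}\qquad(\omega\in\{\pm1,\pm\mathrm i\},\ \ j,j'\in J,\ \ g\in\mathcal G).$$

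Every $r$-symmetric $K$ is a nonnegative combination of $\mathcal L$ with coefficient sum at most $3D|J|^2\|K\|$. If the profile of $K$ is over $\mathbb Q(\mathrm i)$, such rational coefficients can be found in polynomial time.

*Proof.* Each of the $|J|^2$ blocks of $K$ has norm at most $\|K\|$, so it suffices to prove existence when $|J|=1$.

By Schur–Weyl duality, there is an orthonormal basis in which

$$u^{\otimes r}=\bigoplus_\nu\rho_\nu(u)\otimes I\qquad\text{for all }u\in U(d),$$

and the symmetric operators are exactly those of the form $\bigoplus_\nu K_\nu\otimes I$. The $\rho_\nu$ are pairwise inequivalent irreducible unitary representations. Their dimensions $d_\nu$ satisfy $\sum_\nu d_\nu^2=D$, since both sides give the dimension of the space of symmetric operators.

Put $f(u)=\sum_\nu d_\nu\operatorname{tr}(K_\nu\rho_\nu(u)^\dagger)$. The Schur orthogonality relations for the Haar probability measure give

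$$K=\int f(u)\,u^{\otimes r}\,du,\qquad\int|f|^2=\sum_\nu d_\nu\operatorname{tr}(K_\nu^\dagger K_\nu)\le D\|K\|^2 .$$

In particular, $\int|f|\le D\|K\|$.

Let $\delta=1/(2(r+1)D)$. Let $\mathcal G$ consist of all matrices of norm at most $1$ whose entries have real and imaginary parts in $\frac{\delta}{2d}\mathbb Z$. As $d$ is constant, this set can be listed in polynomial time. Rounding $(1-\delta/2)u$ to the grid changes it by at most $\delta/2$ in norm. This gives $g(u)\in\mathcal G$ with $\|g(u)-u\|\le\delta$, and hence

$$\|g(u)^{\otimes r}-u^{\otimes r}\|\le r\delta\le\frac1{2D}.$$

Replacing $u^{\otimes r}$ by $g(u)^{\otimes r}$ in the integral yields

$$K=\sum_{g\in\mathcal G}z_g\,g^{\otimes r}+K',\qquad\sum_g|z_g|\le D\|K\|,\qquad\|K'\|\le\tfrac12\|K\|.$$

The remainder $K'$ is symmetric, so we can repeat the argument. Summing the geometric series expresses $K$ exactly, with $\sum_g|z_g|\le2D\|K\|$. Splitting each $z_g$ into the positive and negative parts of its real and imaginary parts costs a factor of at most $\sqrt2$. This proves the bound.

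Finally, the entry of $g^{\otimes r}$ at a configuration $N$ is $\prod_{a',a}g_{a'a}^{N_{a'a}}$. Minimizing the coefficient sum, subject to matching the profile of $K$, is therefore a rational linear program of polynomial size. ∎

**Lemma 6.** Let $V$ be an $r$-symmetric partial isometry whose profile is computable to $b$ bits in time $\mathrm{poly}(n,b)$. There is an explicit circuit that maps $v\otimes|0\rangle$ to $Vv\otimes|0\rangle$ whenever $V^\dagger Vv=v$. This also holds when $v$ is entangled with other registers.

*Proof.* We first expand $V$ exactly. Let $V^{(0)}=0$. For $t\ge1$, let $V^{(t)}$ be a symmetric approximation over $\mathbb Q(\mathrm i)$, computed deterministically, with $\|V-V^{(t)}\|\le2^{-t}$. Apply Lemma 5 to $V^{(t)}-V^{(t-1)}$, which has norm at most $3\cdot2^{-t}$, and call the coefficients $c_L^{(t)}$. Put

$$c_L=1+\sum_{t\ge1}c_L^{(t)},\qquad\alpha=|\mathcal L|+9D|J|^2 .$$

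The members of $\mathcal L$ sum to zero, so $V=\sum_Lc_LL$. Also $c_L\ge1$ and $\sum_Lc_L\le\alpha$. Truncating the series computes $c_L$ to $b$ bits in time $\mathrm{poly}(n,b)$.

Next we embed each term in a unitary. A matrix $g\in\mathcal G$ is the upper left block of the unitary

$$\begin{pmatrix}g&(I-gg^\dagger)^{1/2}\\(I-g^\dagger g)^{1/2}&-g^\dagger\end{pmatrix},$$

which uses one flag qubit. The operator $|j'\rangle\langle j|$ is the corresponding block of a reversible map: flip a flag if the side register differs from $j$, and then add $j\oplus j'$ to that register. Thus each $L$ is the block, with all flags zero, of an explicit circuit $U_L$. Add a dummy index $*$ whose circuit flips a flag, so that its block is zero.

Let $\theta=\pi/(4\alpha+2)$, $p_L=c_L\sin\theta$ and $p_*=1-\sum_Lp_L$. Then $p_*>1-\pi/4$, and all these probabilities are at least $1/\mathrm{poly}(n)$. A chain of explicit two-qubit rotations prepares an index register, with one qubit per index $\ell$, in the state $\sum_\ell\sqrt{p_\ell}\,|\ell\rangle$. Let $U$ prepare this state, apply $U_\ell$ controlled by the index, and undo the preparation. If $P$ projects the index and flags onto zero, then

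$$PUP=\sin\theta\ V\otimes|0\rangle\langle0| .$$

It remains to amplify. Take a unit vector $v$ with $V^\dagger Vv=v$, and put $a=U(v\otimes|0\rangle)$ and $u=Vv\otimes|0\rangle$. Then

$$Pu=u,\qquad Pa=\sin\theta\,u,\qquad UPU^\dagger a=a,\qquad UPU^\dagger u=\sin\theta\,a .$$

On the plane spanned by $a$ and $u$, the operators $P$ and $UPU^\dagger$ are therefore the projections onto $u$ and $a$. Write $a=\sin\theta\,u+\cos\theta\,u^\perp$. The product of reflections $(2UPU^\dagger-I)(I-2P)$ rotates this plane by $2\theta$ from $u^\perp$ towards $u$. Applying it $\alpha$ times to $a$ gives exactly $u$, because $(2\alpha+1)\theta=\pi/2$.

The circuit does not depend on $v$, so the statement about other registers follows by linearity. ∎

#### 3.3.3 A Lifted Sampler for $\mathbf C^2$

**Algorithm 1.** On input $n$:

1. Bring the sentence into the form (1), and compute the profiles of $T_1,\dots,T_{n+1}$.
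2. Compute $B_n,\dots,B_0$ by (2). If $B_0=0$, report that $\mathcal N=0$.
3. For $m=1,\dots,n+1$, apply the circuit of Lemma 6 for $V_m$ to the memory, and release the register $\mathcal O_m$.
4. Measure the released registers.

**Theorem 1.** For every $\mathbf C^2$ sentence, every visible vocabulary and all weights in $\mathbb Q(\mathrm i)$, explicit circuits prepare the model state exactly whenever $\mathcal N>0$. They release the atoms one element at a time and keep $O(n)$ qubits between rounds. In particular, Born sampling for $\mathbf C^2$ has a lifted quantum sampler.

*Proof.* By Lemmas 1 and 2, the model state is the normalized result of a symmetric process. By Lemma 4, the state before round $m$ lies in the subspace on which $V_m$ is isometric. Lemma 6 therefore implements every round exactly and returns its auxiliary qubits to zero. The final state is $\Psi/\|\Psi\|$. Between rounds only $\mathcal M_m$ is retained, and it consists of $O(n)$ qubits. ∎

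## 4 A Generalization to Cardinality Constraints, Order and Evidence

Section 3.3 applies to every symmetric process. To extend Theorem 1, we only have to extend Lemma 2.

A *cardinality constraint* compares the number $|P|$ of true $P$-atoms with a given integer. *Unary evidence* is a set of ground unary literals that the models must contain. We also allow an unweighted symbol $<$, interpreted as the natural order of $[n]$.

**Theorem 2.** Theorem 1 remains true for $\mathbf C^2$ with $<$, a fixed Boolean combination of cardinality constraints, and unary evidence. The evidence and the integers in the constraints may be part of the input.

*Proof.* Lemma 1 is unaffected by atoms involving $<$. In round $m$, every earlier element is smaller than $m$. We therefore evaluate $x<y$ as true and $y<x$ as false in the coherence test, and $x<x$ as false. This treats all earlier positions alike.

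For the evidence, restrict the sum in $T_m$ to 1-types that agree with the evidence on $m$.

If $M$ predicates occur in cardinality constraints, take $J=\{0,\dots,n^2\}^M$ and store their running counts, starting from zero. Round $m$ adds the numbers of true atoms in $\tau,\pi_1,\dots,\pi_{m-1}$, and terms that leave $J$ are dropped. The increments are invariant under permutations of the $\pi_i$, and the dynamic program of Lemma 2 can track them. The operator $T_{n+1}$ additionally checks the constraints. The result is again a symmetric process, and $J$ occupies $O(\log n)$ qubits. ∎

**Corollary 1.** Fix an integer $k\ge1$ and a symmetric matrix $F$ over $\mathbb Q(\mathrm i)$. Whenever they are nonzero, the vectors

$$\sum_{A\in\{\pm1\}^{n\times n}}\operatorname{per}(A)^k\,|A\rangle\qquad\text{and}\qquad\sum_{G\text{ on }[n]}\Big(\sum_{\sigma}\prod_{\{u,v\}\in E(G)}F_{\sigma(u)\sigma(v)}\Big)|G\rangle$$

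can be prepared, after normalization, by explicit circuits. Here $\sigma$ ranges over the maps from $[n]$ to the index set of $F$.

*Proof.* For the first vector, let the visible atom $A(x,y)$ mean that the entry is $-1$. For each $l\in[k]$, take a hidden predicate $M_l$ and require it to be a bijection, which is a $\mathbf C^2$ condition. Add a hidden predicate of weight $-1$, defined as $M_l(x,y)\land A(x,y)$. Summing over $M_l$ contributes a factor $\operatorname{per}(A)$.

For the second, require the visible $E$ to be symmetric and irreflexive, and let hidden unary predicates $C_a$ partition the domain. For each $a,b$, add a hidden predicate of weight $F_{ab}$, defined as $x<y\land E(x,y)\land C_a(x)\land C_b(y)$. ∎

The first vector with $k=1$ is the one treated in [13].

## 5 Lower Bounds for Classical Samplers

We return to the sentence $\Gamma_I$ of Section 3.1. Its Born distribution is $p(G)=|I(G,\lambda)|^2/\mathcal N$. This is defined for every $n\ge2$, because the values $(1+\lambda)^n$ for the empty graph and $1+n\lambda$ for the complete graph cannot both vanish.

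### 5.1 Running Time

We use the following result. For $\Delta\ge3$, put $\Lambda_\Delta=\{z/(1-z)^\Delta:\ |z|\le1/(\Delta-1)\}$.

**Lemma 7** ([21, Theorem 1])**.** Let $\lambda\in\mathbb Q(\mathrm i)$ lie outside $\Lambda_\Delta\cup\mathbb R_{\ge0}$. It is $\#\mathsf P$-hard to approximate $|I(G,\lambda)|$ within a factor $1.01$ on bipartite graphs of maximum degree at most $\Delta$. Any answer is allowed when $I(G,\lambda)=0$.

**Theorem 3.** Let $\lambda\in\mathbb Q(\mathrm i)$. If $\lambda$ is a nonnegative real, Born sampling for $\Gamma_I$ has a classical lifted sampler. For any other $\lambda$, such a sampler would imply $\mathsf P^{\#\mathsf P}\subseteq\mathsf{BPP}^{\mathsf{NP}}$, and the polynomial hierarchy would collapse to its third level.

*Proof.* For $\lambda\ge0$, apply the sampler of [3] to the doubled sentence of Remark 1, and forget the hidden predicates.

Suppose $\lambda\notin\mathbb R_{\ge0}$. Every point of $\Lambda_\Delta$ has modulus at most $\frac1{\Delta-1}\big(1-\frac1{\Delta-1}\big)^{-\Delta}$, which tends to zero. So Lemma 7 applies for some fixed $\Delta$.

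Choose a positive integer $t$ with $t\lambda\in\mathbb Z[\mathrm i]$. If $G$ has vertex set $[n]$ and $I(G,\lambda)\ne0$, then $|I(G,\lambda)|\ge t^{-n}$. Also $\mathcal N\le2^{n^2}(1+|\lambda|)^{2n}$. Hence $p(G)\ge2^{-cn^2}$ for an integer constant $c$.

Run the assumed sampler with $\varepsilon=2^{-cn^2}/1000$. It takes polynomial time, and outputs $G$ with probability within relative error $1/1000$ of $p(G)$. By Stockmeyer's theorem [24], a randomized polynomial-time algorithm with an $\mathsf{NP}$ oracle estimates this probability within a factor $1.001$.

By Lemma 3, $\mathcal N$ is computable classically in polynomial time. Multiplying the estimate by $\mathcal N$ and taking an approximate square root gives $|I(G,\lambda)|$ within a factor $1.01$. Lemma 7 now yields the inclusion. The collapse follows from Toda's theorem $\mathsf{PH}\subseteq\mathsf P^{\#\mathsf P}$ [25] and from $\mathsf{BPP}^{\mathsf{NP}}\subseteq\Sigma_3^{\mathsf P}$. ∎

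**Remark 2.** Doubling at $\lambda=-1$ gives a universal two-variable sentence with weights $\pm1$ whose marginal weights are all nonnegative. Its WFOMC takes polynomial time. Yet, unless the hierarchy collapses, no classical lifted sampler draws in proportion to those marginal weights. The hardness therefore also holds if one omits the square and merely promises that $W\ge0$.

### 5.2 Memory

Let $\lambda=-1$ and $n=4k+5$. A *two-stage sampler with $s$ bits* works as follows. Each pair of vertices is assigned in advance to one of two stages. Pairs inside $[2k]$ go to the first stage, pairs disjoint from $[2k]$ go to the second, and the other pairs may go to either. The first stage decides which of its pairs are edges, and produces a state in $\{0,1\}^s$. The second stage decides its pairs using only this state and fresh randomness. Neither stage has a time limit.

A classical domain recursion that processes the elements in order has this form, with the cut after $2k$ rounds. For the sampler of [1], the state consists of the remaining cell types and has $O(n)$ bits.

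**Lemma 8** ([23])**.** Let $\mathcal X,\mathcal Y$ be families of subsets of an $N$-element set, with $|x\cap y|\ne1$ for all $x\in\mathcal X$ and $y\in\mathcal Y$. Then $\mathcal X\times\mathcal Y$ contains at most $2^N$ disjoint pairs.

**Theorem 4.** Every two-stage sampler whose output is within total variation distance $2^{-5n^2}$ of $p$ uses $s\ge k^2\log_2(3/2)=\Omega(n^2)$ bits.

*Proof.* For $x,y\subseteq[k]^2$, we define a graph $G_{x,y}$. Take four disjoint cliques $U,V,U',V'$, each indexed by $[k]$, with $U\cup V=[2k]$. Add the following edges:

- $u_au'_{a'}$ and $v_av'_{a'}$ for all $a\ne a'$;
- $u_av_b$ for all $(a,b)\notin x$;
- $u'_av'_b$ for all $(a,b)\notin y$.

For each clique, add a *guard* vertex adjacent to all vertices of that clique. Finally, add an *apex* adjacent to all other vertices.

The only independent set containing the apex is the apex alone, and it contributes $-1$. Among the other independent sets, those that miss one of the four cliques cancel in pairs, by toggling the guard of the first missed clique. The remaining sets meet every clique and contain no guard. They are exactly the sets $\{u_a,v_b,u'_a,v'_b\}$ with $(a,b)\in x\cap y$, and each contributes $+1$. Hence

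$$I(G_{x,y},-1)=|x\cap y|-1 .$$

Since $\mathcal N\le2^{\binom n2}4^n\le2^{n^2}$, we have $p(G_{x,y})\ge2^{-n^2}$ when $x$ and $y$ are disjoint. When $|x\cap y|=1$, we have $p(G_{x,y})=0$.

The edges between $[2k]$ and its complement do not depend on $x$ or $y$. So the first-stage part of $G_{x,y}$ depends only on $x$, and the second-stage part only on $y$. The sampler's probability of producing $G_{x,y}$ therefore has the form

$$p'(G_{x,y})=\sum_{\sigma\in\{0,1\}^s}a_\sigma(x)\,b_\sigma(y),\qquad a_\sigma(x),\,b_\sigma(y)\in[0,1].$$

We may assume $s\le k^2$. Put $\eta=2^{-2n^2}$ and

$$\mathcal R_\sigma=\{x:a_\sigma(x)\ge\eta\}\times\{y:b_\sigma(y)\ge\eta\}.$$

For a disjoint pair, $p'(G_{x,y})\ge2^{-n^2-1}$. Some summand is then at least $2^{-n^2-1-k^2}\ge\eta$, so the pair lies in some $\mathcal R_\sigma$. For a pair in $\mathcal R_\sigma$, we have $p'(G_{x,y})\ge\eta^2>2^{-5n^2}$. Thus $p(G_{x,y})>0$ and $|x\cap y|\ne1$.

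By Lemma 8, each $\mathcal R_\sigma$ contains at most $2^{k^2}$ of the $3^{k^2}$ disjoint pairs. It follows that $2^s\ge(3/2)^{k^2}$. ∎

Algorithm 1 samples the same distribution with $O(n)$ qubits crossing the same cut. Theorem 4 also rules out any sound reduction, in the sense of [1], to $\mathbf C^2$ with nonnegative weights that keeps the domain and only forgets auxiliary predicates.

**Corollary 2.** There is no $\mathbf C^2$ sentence with nonnegative weights whose weighted random model has an $\{E\}$-reduct distributed as $p$ for all large $n$. This holds even with order, cardinality constraints and real weights that depend on $n$.

*Proof.* Apply the construction of Lemma 2 and Theorem 2 to such a sentence, with only $E$ visible. All entries of the $T_m$ are nonnegative. Cutting after round $2k$ gives

$$W(G)=\sum_\sigma\alpha_\sigma(G_1)\,\beta_\sigma(G_2),$$

where $G_1,G_2$ are the two parts of the output, $\sigma$ ranges over the $2^{O(n)}$ basis vectors of $\mathcal M_{2k}$, and $\alpha_\sigma,\beta_\sigma\ge0$.

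Draw $(G_1,\sigma)$ in proportion to $\alpha_\sigma(G_1)\sum_{G_2}\beta_\sigma(G_2)$, and then draw $G_2$ in proportion to $\beta_\sigma(G_2)$. This is an exact two-stage sampler for $p$ with $O(n)$ bits, which contradicts Theorem 4 for large $k$. ∎

## 6 Conclusion and Future Work

With cancellation among hidden predicates, counting in $\mathbf C^2$ remains classically tractable and Born sampling remains tractable on a quantum computer. Classical sampling fails, unless the polynomial hierarchy collapses, already for one unary predicate of weight $-1$.

Our quantum algorithm is a complexity result: the degree of its running time depends on the sentence and is large. Our lower bounds concern exact or exponentially accurate sampling, and Theorem 3 concerns worst-case running time. They do not exclude classical samplers with constant error, or exact ones that are polynomial only in expectation.

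Two questions seem especially natural. The first is whether Theorem 3 extends to a classification of all two-variable sentences and weights. The second is whether every nonnegative marginal weight $W$ can be sampled by a quantum computer in proportion to $W$ itself. Our method handles squares, and sums of squares obtained by discarding visible predicates, but it does not use nonnegativity alone.

## Appendix

### A.1 Normal Form

*Proof of Lemma 1.* Express all quantifiers using $\exists_{\ge t}$ with $t\ge1$ and Boolean connectives. Consider an innermost quantified subformula, say $\exists_{\ge t}y:\varphi(x,y)$. The case with the variables exchanged is symmetric. Introduce hidden predicates $R$ and $Z$ with both weights $1$, and add the axioms

$$\forall x\forall y:R(x,y)\Leftrightarrow\varphi(x,y),\qquad\forall x:Z(x)\Leftrightarrow\exists_{\ge t}y:R(x,y).$$

Replace the subformula by $Z(x)$. Under the axioms, this preserves its truth value for every assignment, even if $x$ does not occur in $\varphi$.

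Repeating this step turns the original sentence into a quantifier-free formula that is equivalent to it under every assignment. Let $\psi$ be the conjunction of this formula with the quantifier-free parts of the axioms defining the predicates $R$. Every original model has exactly one expansion satisfying the axioms, and that expansion has the same weight and the same visible reduct. ∎

### A.2 Square Roots of Symmetric Operators

Let $B$ be a positive semidefinite symmetric operator whose profile consists of Gaussian integers of polynomial bit length. We show that $B^{1/2}$ and its pseudoinverse have norm at most $2^{\mathrm{poly}(n)}$, and that their profiles can be computed to $b$ bits in time $\mathrm{poly}(n,b)$.

Choose a polynomially bounded $\beta\ge1$ with $\|B\|\le2^\beta$. The symmetric operators on this space form an algebra of polynomial dimension. So the minimal polynomial $\chi$ of $B$ has polynomial degree $s$. It is found by exact linear algebra on the profiles of $I,B,B^2,\dots,B^s$, which have polynomial bit length.

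The roots $\xi_1,\dots,\xi_s$ of $\chi$ are the distinct eigenvalues of $B$. They are algebraic integers in $[0,2^\beta]$. The coefficients of $\chi$ are thus real algebraic integers in $\mathbb Q(\mathrm i)$, and so are integers.

The product of the nonzero roots and the discriminant of $\chi$ are both nonzero integers. Hence every nonzero root, and every distance between two roots, is at least $2^{-s^2\beta}$. This gives the norm bounds. We can test exactly whether $0$ is a root, and approximate all roots in polynomial time by Sturm sequences and bisection.

Let $f(\xi)=\sqrt\xi$, or let $f(\xi)=1/\sqrt\xi$ with $f(0)=0$. Lagrange interpolation gives

$$f(B)=\sum_{a=1}^s f(\xi_a)\prod_{c\ne a}\frac{B-\xi_cI}{\xi_a-\xi_c}.$$

Each summand has polynomially many factors. All numerators and all reciprocals of denominators have norm at most $2^{\mathrm{poly}(n)}$. Evaluating this expression on profiles, with the $\xi_a$ and $f(\xi_a)$ correct to $b+\mathrm{poly}(n)$ bits, therefore gives $f(B)$ to $b$ bits. ∎
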